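# Leakage-Induced Drift in Adaptive Modular Geometric Control: A Sharp Mismatch Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much inertial uncertainty is tolerated by the adaptation law of Hejrati, Barjini, Alcan and Mattila, which adds linear leakage to the natural adaptation law for positive-definite pseudo-inertias. The tolerance is governed by an explicit index $\Delta$ of the mismatch between true and nominal inertias. If the required twists respect the joint constraints and the damping dominates the gyroscopic term, then $\Delta<1$ gives uniform ultimate boundedness of the velocity errors and estimates for every serial manipulator and reference. The constant $1$ is optimal. On a telescopic boom, where both hypotheses hold identically, an exact criterion is obtained. Above the threshold, for every fixed choice of gains, some reference with bounded derivatives of all orders makes an estimate diverge exponentially from the nominal initialization. No disturbance is present, and the same loop without leakage is bounded. For two links the critical mass ratio is $3+2\sqrt2$, and for $n$ links the worst-case tolerance has order $n^{-1/2}$. Optimal growth rates are derived, and a single sinusoid is shown to cause divergence from an open set of initial states. Finally, in a class of affine-invariant leakage terms, every term of at most linear growth fails on long booms, whereas terms that are strong enough at both ends of the cone remove the threshold.

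## 1. INTRODUCTION

Manipulators that carry tools and payloads rarely have accurately known inertias. Adaptive control compensates for this uncertainty online [2], and virtual decomposition control (VDC) does so one rigid body at a time [3]. The modules exchange virtual power flows, which cancel when their Lyapunov inequalities are added.

The inertial parameters also have a geometry. They are physically consistent when a $4\times4$ pseudo-inertia matrix is positive definite [5]. The natural adaptation law of Lee, Kwon and Park [4] preserves this property by replacing the quadratic parameter error with a log-determinant divergence. It has been related to mirror descent [6] and adopted in VDC for heavy-duty machines [7, 8].

In parallel, leakage, or $\sigma$-modification, is a standard safeguard against parameter drift [9, 10]. With a quadratic parameter error it bounds the estimates however poor the nominal model is. Its known defects concern performance: it biases the estimates and can cause bursting [11, 12], and bursting limits a wide class of estimators under perturbations [13].

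Hejrati, Barjini, Alcan and Mattila [1] combine these ideas. Their controller uses the natural law with linear leakage toward a nominal model, and their Theorem 3 and its proof assert semi-global uniform ultimate boundedness with no restriction on the nominal error. The argument uses a constant obtained on a compact set of estimates [1, Lemma 1], and so leaves open whether the estimates remain in such a set.

We show that they need not. Measured by the log-determinant divergence, linear leakage removes energy from a large estimate only at a bounded rate. It also injects energy into every estimate that lies between its true and nominal values. The virtual power flows cancel in the sum, but they can carry all of the injected energy to one module. To our knowledge, neither this instability nor its threshold has been identified before. The contributions are as follows.

- Under two hypotheses also used in [1], ultimate boundedness is proved for all references when an explicit mismatch index is below $1$ (Theorem 1).
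- For telescopic booms and fixed gains, a necessary and sufficient condition is found for boundedness under all references of bounded acceleration (Theorems 2 and 3). It shows that the constant $1$ is optimal and that the boundedness assertion of [1] fails as stated.
- Above the threshold, optimal growth rates are found on the boom for the estimates, the actuator forces and the velocity error. The last of these uses references with bounded velocity but no bound on acceleration. Divergence also occurs for a pure sinusoid, on an open set of initial states with one large estimate (Theorems 3 and 4).
- No leakage of at most linear growth, in an affine-invariant class, tolerates a fixed relative error for all numbers of links (Theorem 5).

The constructions use oscillations in quadrature, an idea from Lie-bracket averaging [14, 15]. All estimates needed here are proved directly on the infinite time interval.

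Section 2 fixes the model. Sections 3 and 4 treat the two sides of the threshold, and Section 5 considers other leakage terms. Section 6 evaluates the bounds, and Section 7 concludes.

## 2. Mathematical Preliminaries

### 2.1. Notation and Geometric Preliminaries

Let $\mathscr P(4)$ be the cone of positive-definite $4\times4$ matrices, and let $\mathbf 1_k$ be the $k$th coordinate vector. A pseudo-inertia $L$ determines a spatial inertia $M(L)$ linearly, and $L_{44}$ is the mass. The true, nominal and estimated pseudo-inertias of link $i$ are $L_i$, $L_i^0$ and $\hat L_i$. The divergence

$$d(L\|\hat L)=\log\frac{\det\hat L}{\det L}+\operatorname{tr}(\hat L^{-1}L)-4$$

is nonnegative, and its sublevel sets in $\hat L$ are compact subsets of $\mathscr P(4)$.

**Definition 1.** Put $\delta(\lambda)=(\lambda-1)^2/(4\lambda)$. Let $\lambda_1,\dots,\lambda_{4n}$ be the eigenvalues of all the matrices $(L_i^0)^{-1}L_i$. The *mismatch index* is

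$$\Delta=\sum_j\delta(\lambda_j)-\min_j\delta(\lambda_j).$$

The sum is one quarter of the symmetrized divergence between the true and nominal models. The function $\delta$ is convex, satisfies $\delta(\lambda)=\delta(1/\lambda)$, and arises from

$$\min_p\,(1-p)(1-\lambda p)=-\delta(\lambda).\tag{1}$$

### 2.2. Manipulator Dynamics and Control

We use the model of [1]. Let $\xi_i$ be the screw of joint $i$, let $\mathrm{Ad}_i$ transform twists from frame $i-1$ to frame $i$, and put $M_i=M(L_i)$. With $V_0=0$, $F_{n+1}=0$ and joint inertias $I_{mi}>0$,

$$\begin{aligned}
V_i&=\mathrm{Ad}_iV_{i-1}+\xi_i\dot\theta_i,\qquad I_{mi}\ddot\theta_i=\tau_i-\xi_i^\top F_i,\\
F_i&=M_i\dot V_i-\mathrm{ad}_{V_i}^\top M_iV_i+\mathrm{Ad}_{i+1}^\top F_{i+1}.
\end{aligned}\tag{2}$$

For actual and desired poses $\mathcal T_i,\mathcal T_i^d$, the required twist in [1] is

$$V_i^r=\mathrm{Ad}_{\mathcal T_i^{-1}\mathcal T_i^d}V_i^d-\Gamma_i\log\big((\mathcal T_i^d)^{-1}\mathcal T_i\big)^\vee.\tag{3}$$

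Put $S_i=V_i^r-V_i$, $\varsigma_i=\dot\theta_i^r-\dot\theta_i$ and $\hat M_i=M(\hat L_i)$. The control and adaptation laws are

$$\begin{aligned}
F_i^r&=\hat M_i\dot V_i^r-\mathrm{ad}_{V_i}^\top\hat M_iV_i^r+K_vS_i+\mathrm{Ad}_{i+1}^\top F_{i+1}^r,\\
\tau_i&=\xi_i^\top F_i^r+I_{mi}\ddot\theta_i^r+k_{ai}\varsigma_i,
\end{aligned}\tag{4}$$

$$\dot{\hat L}_i=\gamma^{-1}\hat L_i\mathscr L_i\hat L_i-\sigma(\hat L_i-L_i^0).\tag{5}$$

Here $V_0^r=0$, $F_{n+1}^r=0$, and all gains are positive or positive definite. As in the natural law [4], $\mathscr L_i$ is the symmetric matrix satisfying

$$\operatorname{tr}(L\mathscr L_i)=S_i^\top\big(M(L)\dot V_i^r-\mathrm{ad}_{V_i}^\top M(L)V_i^r\big)\quad\text{for all symmetric }L.$$

### 2.3. Energy Balance of the Modular System

**Assumption 1.** Along the solution considered:

1. $V_i^r=\mathrm{Ad}_iV_{i-1}^r+\xi_i\dot\theta_i^r$.
2. $S_i^\top(K_v-\mathrm{ad}_{V_i}^\top M_i)S_i\ge\kappa_0|S_i|^2$ for a constant $\kappa_0>0$.

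**Remark 1.** Both conditions are used in [1]. We do not claim that (3) satisfies the first on a general arm. It holds by construction when the twists are generated from required joint velocities, as in standard VDC, and Section 3 applies to that choice too. The second holds when $K_v$ is large relative to the velocities. Our counterexamples use (3) itself and satisfy both conditions identically.

Define

$$E=\tfrac12\sum_i\big(S_i^\top M_iS_i+I_{mi}\varsigma_i^2\big),\qquad W=E+\gamma\sum_i d(L_i\|\hat L_i).$$

**Lemma 1.** *Under Assumption 1 there is $\kappa>0$ such that*

$$\dot W\le-\kappa E-\gamma\sigma D,\qquad D=\sum_i\operatorname{tr}\big(\hat L_i^{-1}(\hat L_i-L_i^0)\hat L_i^{-1}(\hat L_i-L_i)\big).\tag{6}$$

**Proof.** Put $\tilde F_i=F_i^r-F_i$ and $\tilde L_i=\hat L_i-L_i$. Equations (2) and (4) give $I_{mi}\dot\varsigma_i+k_{ai}\varsigma_i=-\xi_i^\top\tilde F_i$ and

$$S_i^\top(\tilde F_i-\mathrm{Ad}_{i+1}^\top\tilde F_{i+1})=S_i^\top M_i\dot S_i+S_i^\top(K_v-\mathrm{ad}_{V_i}^\top M_i)S_i+\operatorname{tr}(\tilde L_i\mathscr L_i).$$

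Since $S_i=\mathrm{Ad}_iS_{i-1}+\xi_i\varsigma_i$, the left sides add up to $\sum_i\varsigma_i\xi_i^\top\tilde F_i$. Hence $\dot E\le-\kappa E-\sum_i\operatorname{tr}(\tilde L_i\mathscr L_i)$. Finally, $\dot d(L_i\|\hat L_i)=\operatorname{tr}(\hat L_i^{-1}\dot{\hat L}_i\hat L_i^{-1}\tilde L_i)$, and substituting (5) gives (6). ∎

For $\sigma=0$, therefore, $W$ is nonincreasing for every reference. This is the boundedness property of the original natural law [4].

### 2.4. The Telescopic Boom

A *boom* has $n\ge2$ prismatic joints with a common unit screw $\xi$ and parallel link frames. We take $\Gamma_i\xi=\Gamma\xi$ for a scalar $\Gamma>0$. This covers a common scalar gain, and also the diagonal gains of [1] when the boom lies along a frame axis.

Let $x_i=\theta_1+\dots+\theta_i$, write $\theta=Bx$, and put

$$e=x^d-x,\qquad v=\dot x^d+\Gamma e,\qquad a=\dot v,\qquad s=v-\dot x=\dot e+\Gamma e.$$

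Then (3) gives $V_i^r=v_i\xi$ and $S_i=s_i\xi$. Since $\mathrm{ad}_\xi\xi=0$, Assumption 1 holds for all gains, and $\mathscr L_i=a_is_i\mathbf 1_4\mathbf 1_4^\top$. The axial components of (2) and (4), and the $(4,4)$ entry of (5), form the closed system

$$H\dot s+Ks=-f,\qquad f_i=(\hat m_i-m_i)a_i,\qquad \dot{\hat m}_i=\gamma^{-1}a_is_i\hat m_i^2-\sigma(\hat m_i-m_i^0).\tag{7}$$

Here $m_i,m_i^0,\hat m_i$ are the true, nominal and estimated masses, $k_v=\xi^\top K_v\xi$, and

$$H=\operatorname{diag}(m_i)+B^\top\operatorname{diag}(I_{mi})B,\qquad K=k_vI+B^\top\operatorname{diag}(k_{ai})B.$$

Moreover, $E=\frac12s^\top Hs$ and $B^\top\tau=H\ddot x$. The matrix $H$ is positive definite and tridiagonal with negative neighboring entries. A Neumann series therefore shows that **all entries of $N=H^{-1}$ are positive**.

If $\hat L_i$ starts at $L_i^0$, direct substitution gives

$$\hat L_i=L_i^0+(\hat m_i-m_i^0)c_ic_i^\top,\qquad c_i=L_i^0\mathbf 1_4/m_i^0,\tag{8}$$

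so the mass determines the whole estimate.

Put $p_i=1/\hat m_i$ and $z_i=\log(\hat m_i/m_i)+m_ip_i-1$. Then

$$\dot z_i=f_is_i/\gamma-\sigma D_i,\qquad D_i=(1-m_i^0p_i)(1-m_ip_i).\tag{9}$$

The minimum of $D_i$ is $-\delta_i$, where $\delta_i=\delta(m_i/m_i^0)$. It is attained at $p_i^*=\frac12(1/m_i+1/m_i^0)$. Also,

$$D_i<1\quad\text{and}\quad\hat m_i\ge m_ie^{z_i}\qquad\text{whenever }\hat m_i>m_i.\tag{10}$$

The function $W_m=E+\gamma\sum_iz_i$ satisfies

$$\dot W_m=-s^\top Ks-\gamma\sigma\sum_iD_i.\tag{11}$$

Its derivative is bounded above, so solutions exist for all positive times. The mismatch index of the boom is

$$\Delta_m=\sum_i\delta_i-\min_i\delta_i.$$

## 3. Boundedness Below the Threshold

**Lemma 2.** *One has $D\ge-\sum_j\delta(\lambda_j)$, and $\liminf D\ge1-\Delta$ as $\sum_i d(L_i\|\hat L_i)\to\infty$.*

**Proof.** Assemble the links into block-diagonal matrices $L,L^0,\hat L$, and put

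$$X=(L^0)^{-1/2}\hat L(L^0)^{-1/2},\qquad\Lambda=(L^0)^{-1/2}L(L^0)^{-1/2}.$$

Let $u_j$ be orthonormal eigenvectors of $X$, with eigenvalues $\mu_j$. The numbers $\ell_j=u_j^\top\Lambda u_j$ lie in a fixed compact subset of $(0,\infty)$, and

$$D=\sum_j\frac{(\mu_j-1)(\mu_j-\ell_j)}{\mu_j^2}.\tag{12}$$

By (1) and Jensen's inequality, the $j$th term is at least $-\delta(\ell_j)\ge-u_j^\top\delta(\Lambda)u_j$. Summation gives the first claim.

If the divergence tends to infinity, then along a subsequence some $\mu_j$ tends to $0$ or $\infty$. Its term tends to $+\infty$ or $1$, respectively. The remaining terms add up to at least $-\operatorname{tr}\delta(\Lambda)+u_j^\top\delta(\Lambda)u_j\ge-\Delta$. ∎

**Theorem 1.** *Let Assumption 1 hold. For every $\rho>\sigma(\Delta-1)$ there is $W_\rho$, independent of the reference and the initial state, such that $\dot W\le\gamma\rho$ whenever $W\ge W_\rho$. In particular:*

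*(a) If $\Delta<1$ and such a $\rho$ is chosen negative, then $W(t)\le\max\{W_\rho,\,W(0)+\gamma\rho t\}$.*

*(b) If $\Delta\ge1$, then $\limsup_{t\to\infty}W(t)/t\le\gamma\sigma(\Delta-1)$.*

*On a boom, the same statements hold for $W_m$ and $\Delta_m$.*

**Proof.** By Lemma 2, there is $d_\rho$ such that $D\ge-\rho/\sigma$ when the total divergence is at least $d_\rho$. Choose $E_\rho\ge0$ with $\gamma\sigma\sum_j\delta(\lambda_j)-\kappa E_\rho\le\gamma\rho$, and put $W_\rho=E_\rho+\gamma d_\rho$.

If $W\ge W_\rho$, then either $E\ge E_\rho$ or the divergence is at least $d_\rho$. In both cases (6) gives $\dot W\le\gamma\rho$, and (a) and (b) follow. For the boom, use (11) and the same proof with $1\times1$ blocks. ∎

On the boom, the boundary case can also be settled.

**Theorem 2.** *Consider a boom with $|\ddot x^d|\le A$, and put $\bar m=\max_i|m_i-m_i^0|$. The signals $e,\dot e,\hat m_i,1/\hat m_i$ are uniformly ultimately bounded in each of the following cases:*

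*(a) $\Delta_m\le1$, with arbitrary gains.*

*(b) $k_v\ge16\bar m\Gamma$ and $k_v>2\bar m^2A^2/(\gamma\sigma)$.*

**Proof.** For $0<\alpha\le1$, define $z_i^\alpha$ and $D_i^\alpha$ by replacing $m_i$ with $m_i+\alpha(m_i^0-m_i)$ in $z_i$ and $D_i$. By convexity of $\delta$, the corresponding index is at most $(1-\alpha)\Delta_m$. Set

$$U=E+\tfrac12k_v\Gamma|e|^2+\gamma\sum_iz_i^\alpha,\qquad r^2=|s|^2+\Gamma^2|e|^2.$$

Since $|a|\le A+2\Gamma r$, equation (7) gives

$$\dot U\le-\tfrac12k_vr^2+\alpha\bar m\,r(A+2\Gamma r)-\gamma\sigma\sum_iD_i^\alpha.$$

If $16\alpha\bar m\Gamma\le k_v$, Young's inequality yields

$$\dot U\le-\tfrac14k_vr^2+2\alpha^2\bar m^2A^2/k_v-\gamma\sigma\sum_iD_i^\alpha.$$

By the scalar form of Lemma 2, the right side is below a negative constant for large $U$, provided that

$$2\alpha^2\bar m^2A^2/k_v<\gamma\sigma\big(1-(1-\alpha)\Delta_m\big).$$

In case (a), both conditions hold for small $\alpha$. In case (b), take $\alpha=1$. ∎

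## 4. Drift Above the Threshold

Throughout this section the manipulator is a boom with $\Delta_m>1$, and the gains are arbitrary and fixed. Let $k$ minimize $\delta_i$, so that $\Delta_m=\sum_{i\ne k}\delta_i$, and fix

$$0<\rho<\sigma(\Delta_m-1).$$

### 4.1. Divergence from the Nominal Initialization

**Theorem 3.** *For each statement below there is a smooth reference, with bounded position and velocity, whose solution starting from $\hat L_i=L_i^0$ and $e=\dot e=0$ has that property.*

*(a) All derivatives of $x^d$ are bounded, and $\hat m_k(t)\ge ce^{\rho t}$ for some $c>0$. If $m_k^0>m_k$, the desired and actual displacements and velocities can also be made uniformly as small as desired.*

*(b) The acceleration $\ddot x^d$ is bounded, and $\limsup_{t\to\infty}e^{-\rho t}|\tau(t)|>0$.*

*(c) $\limsup_{t\to\infty}E(t)/t\ge\gamma\rho$ and $\limsup_{t\to\infty}|\dot e(t)|/\sqrt t>0$.*

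*None of the three statements is possible with $\rho>\sigma(\Delta_m-1)$.*

**Proof.** *Step 1: choice of input.* We may regard $a$ as the input of (7), starting from $s=0$ and $\hat m_i=m_i^0$. Indeed, take any primitives $v$ of $a$ and $x$ of $v-s$. Solve $\dot e+\Gamma e=s$ from $e=0$, and put $x^d=x+e$. Then $\dot x^d+\Gamma e=v$, so we have a closed-loop solution with zero initial tracking error.

Call link $k$ the *sink*, and call each $i\ne k$ with $m_i^0\ne m_i$ a *source*. For every other link we keep $a_i=0$, so that $f_i=0$ and $\hat m_i=m_i$ throughout.

Choose $0<w_i<\delta_i$ for the sources, and choose $\rho'$, with

$$\rho<\rho'<\sigma\Big(\sum_iw_i-1\Big).$$

On the side of $m_i$ containing $m_i^0$, the quantity $z_i$ is a coordinate for $\hat m_i$. On the side of $p_i^*$ containing $1/m_i^0$, both $z_i$ and $D_i$ increase with $|p_i-1/m_i|$, with nonzero derivatives. Hence there is a compact interval $Z_i\subset(0,\infty)$ on which $dD_i/dz_i>0$, and whose interior contains both the initial value of $z_i$ and a root of $D_i=-w_i$.

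*Step 2: preparing the sink.* We first reach a state with $\hat m_k>m_k$ and with each source in the interior of $Z_i$. Nothing is needed if $m_k^0>m_k$.

If $m_k^0<m_k$, apply $a=A\mathbf 1_k$, which leaves the other estimates fixed. In the time variable $At$, the limit of (7) as $A\to\infty$ gives

$$s_k'=-N_{kk}(\hat m_k-m_k),\qquad\hat m_k'=s_k\hat m_k^2/\gamma.$$

While $\hat m_k<m_k$, the variable $s_k$ increases from zero. Thus $\hat m_k$ crosses $m_k$ in finite time with positive speed. By continuous dependence, it also does so for large finite $A$.

If $m_k^0=m_k$, apply $a=\mathbf 1_i$ briefly for one source $i$. This makes $s_k\ne0$, because $N_{ki}>0$. Then apply $a=\operatorname{sign}(s_k)\mathbf 1_k$ briefly, which raises $\hat m_k$.

In both cases, replace the input by a smooth, compactly supported $L^1$ approximation with the same zero components. The required conditions persist.

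*Step 3: transfer of power.* From now on we prescribe $f$, and recover $a_i=f_i/(\hat m_i-m_i)$ for the sink and the sources. For large $\omega$, put $\epsilon=\omega^{-1/2}$, $T=\pi/\omega$ and

$$f=\epsilon^{-1}(\mathbf 1_k\cos\omega t+b\sin\omega t),\tag{13}$$

where $b_i=2\gamma\sigma w_i/N_{ik}$ for sources and $b_i=0$ otherwise. Switch this signal on by a smooth cutoff lasting $1/\omega$, which changes $s$ and $z$ by $O(\epsilon)$. Place the time origin at the end of the cutoff, and put $\vartheta=|s(0)|+\epsilon$. In Steps 3–5, implied constants and the decay rate $\beta>0$ are independent of $\omega$ and $t$.

The matrix $-NK$ is Hurwitz. Thus $s$ is the sum of a sinusoid

$$s^p=\epsilon N(b\cos\omega t-\mathbf 1_k\sin\omega t)+O(\epsilon^3)$$

and a transient which, together with its derivative, is $O(\vartheta e^{-\beta t})$. The product $f_is_i^p$ is $T$-periodic. Its mean is $\gamma\sigma\pi_i$, where

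$$\pi_i=-w_i+O(\epsilon^2)\ \text{ for sources},\qquad\pi_k=\sum_iw_i+O(\epsilon^2).$$

Integrating the product of $f_i$ and the transient by parts, we obtain

$$f_is_i/\gamma=\sigma\pi_i+\dot r_i.\tag{14}$$

Here $r_i$ is the sum of a $T$-periodic term of size $O(\epsilon^2)$ and a term of size $O(\epsilon\vartheta e^{-\beta t})$.

*Step 4: the estimates.* By (9) and (14), $\zeta_i=z_i-r_i$ satisfies

$$\dot\zeta_i=\sigma\big(\pi_i-D_i(\zeta_i+r_i)\big).$$

For a source and small $\epsilon$, this field points strictly inward at the ends of a slightly smaller interval than $Z_i$. Hence $z_i\in Z_i$ for all $t\ge0$.

The difference $y(t)=\zeta_i(t+T)-\zeta_i(t)$ satisfies $y(0)=O(\epsilon^2)$ and

$$\dot y=-c(t)\big(y+r_i(t+T)-r_i(t)\big),$$

where $c(t)$ lies between two positive constants. After decreasing $\beta$, we get

$$z_i(t+T)-z_i(t)=O(\epsilon\vartheta e^{-\beta t}).\tag{15}$$

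For the sink, (10) gives $\dot\zeta_k\ge\rho'$ as long as $\hat m_k>m_k$. Therefore

$$z_k(t)\ge\tfrac12z_k(0)+\rho't.\tag{16}$$

The sink never returns to $m_k$, and $\hat m_k\ge m_ke^{\rho't}$. Since $D_k$ is bounded on this branch, we also have $z_k(t+T)-z_k(t)=O(\epsilon\vartheta)$.

*Step 5: boundedness of the reference.* Write $g^+(t)=g(t)+g(t+T)$, and note that $f^+=0$. As a function of $z_i$, the factor $1/(\hat m_i-m_i)$ has bounded derivative on $Z_i$. For the sink, its derivative is $O(e^{-z_k})$. Step 4 thus gives

$$a=O(1/\epsilon),\qquad a^+=O(\vartheta e^{-\beta t}).$$

Similarly, $s=O(\vartheta)$ and $s^+=O(\vartheta e^{-\beta t})$. When $g^+$ is integrable, the function

$$\mathcal Ig(t)=-\tfrac12\int_t^{t+T}g-\tfrac12\int_t^\infty g^+\tag{17}$$

is a primitive of $g$, and $(\mathcal Ig)^+=-\int_t^\infty g^+$. Choose $v=\mathcal Ia$ and $x=\mathcal I(v-s)$. Both are $O(\vartheta)$ for $t\ge0$. Extend them backward by integration over the finite preparation interval. Then $e$, $x^d$ and $\dot x^d=v-\Gamma e$ are bounded. If $m_k^0>m_k$, then $\vartheta=O(\epsilon)$ and all of these signals are $O(\epsilon)$.

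For fixed $\omega$, the variables $s$, $z_i$ (sources) and $p_k$ remain in a compact set. They solve an equation whose right side is periodic and smooth there, including at $p_k=0$, because $a_k=f_kp_k/(1-m_kp_k)$. All their derivatives are therefore bounded, and so are those of $\ddot x^d=a-\Gamma(s-\Gamma e)$. This proves (a).

*Step 6: releasing the stored energy.* Fix $\omega$. Let $\chi$ be smooth and supported in $[-\frac12,\frac12]$, with $0\le\chi\le\chi(0)=1$. Put

$$\phi(t)=\sum_{j\ge j_0}h_j\,\chi\big(e^{\rho j}(t-j)\big),$$

with $h_j=1$ for (b) and $h_j=(2\gamma\rho j/N_{kk})^{1/2}$ for (c). Replace $f$ by $\tilde f=f+\mathbf 1_k\dot\phi$. Then $s$ is replaced by

$$\tilde s=s-N\mathbf 1_k\phi+q,\qquad H\dot q+Kq=KN\mathbf 1_k\phi,\quad q(0)=0.$$

Call $g$ *negligible* if $\int_0^\infty e^{\beta t}|g|\,dt\to0$ as $j_0\to\infty$, for a fixed small $\beta>0$. The functions $\phi$, $\phi^2$ and $q$ are negligible. Moreover, $q$ is bounded and $\dot q=O(1+\phi)$.

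For a source, $f_i(\tilde s_i-s_i)$ is negligible and can be absorbed in $\dot r_i$. For large $j_0$, Step 4 again confines $z_i$ to $Z_i$, and $a_i^+$ again decays exponentially. For the sink,

$$\tilde f_k\tilde s_k-f_ks_k=\frac{d}{dt}\Big[\phi(s_k+q_k)-\tfrac12N_{kk}\phi^2\Big]+\text{a negligible function}.$$

Hence the lower bound (16) decreases by at most $C\phi+N_{kk}\phi^2/(2\gamma)+o(1)$. For large $j_0$, this leaves

$$z_k\ge\tfrac14z_k(0)+\rho t\ \text{ in case (b)},\qquad z_k\ge\tfrac14z_k(0)+\tfrac12(\rho'-\rho)t\ \text{ in case (c)}.$$

The $j$th pulse contributes $O(h_j)$ to $\int|\dot\phi|$, so $e^{\beta t}a_k$ is integrable for small $\beta$. Formula (17) again gives bounded $v$ and $x$. Since $\tilde s$ is a bounded function plus an integrable one, $e$ is bounded. Thus $x^d$ and $\dot x^d$ are bounded.

In case (b), $\dot\phi=O(e^{\rho t})$, so $a$, $\tilde s$ and $\ddot x^d$ are bounded. On the other hand,

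$$B^\top\tau=Ha+K\tilde s+\tilde f=\mathbf 1_k\dot\phi+O(1),$$

and $|\dot\phi|$ reaches $e^{\rho j}\max|\chi'|$ during the $j$th pulse.

In case (c), $\tilde s(j)=-h_jN\mathbf 1_k+O(1)$. Hence $E(j)=\gamma\rho j+O(\sqrt j)$, and $|\dot e(j)|$ has order $\sqrt j$.

*Step 7: optimality.* Theorem 1 gives $W_m\le\gamma\sigma(\Delta_m-1)t+o(t)$. This bounds both $E$ and $\gamma\log\hat m_i$. It also gives $s,e=O(\sqrt t)$. When $\ddot x^d$ is bounded, it follows that $|\tau|=O\big(\sqrt t\,(1+\max_i\hat m_i)\big)$. Larger values of $\rho$ are therefore impossible. ∎

**Remark 2.** Take $L_i=\operatorname{diag}(\Sigma_i,m_i)$ and $L_i^0=\operatorname{diag}(\Sigma_i,m_i^0)$, with $m_1^0=m_1$. Then $\Delta=\Delta_m$. Every value $\Delta>1$ thus occurs in a divergent two-link example, and the constant in Theorem 1 cannot be raised.

**Remark 3.** The gain conditions of [1] involve a bound on velocity, but none on acceleration. Theorem 3(a) gives divergence for every choice of gains, with arbitrarily small velocities and the initialization prescribed in [1]. It therefore contradicts the boundedness asserted there. The reference is chosen after the gains, and Theorem 2(b) shows that this order is necessary: on the boom, damping tuned to a known acceleration bound prevents drift.

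### 4.2. Divergence Under a Single Sinusoid

The reference in Theorem 3 is tailored to one solution. The next result shows that the instability also occurs for a fixed elementary reference and survives small changes of the initial state.

**Theorem 4.** *For every sufficiently large $\omega$ there is a reference $x^d=c\sin\omega t$, with $|c|=O(\omega^{-3/2})$, and a nonempty open set of initial states, with $\hat m_k(0)>3\omega^2$, from which*

$$\hat m_k(t)\ge\tfrac23\hat m_k(0)e^{\rho t},\qquad|e(t)|+|\dot e(t)|=O(\omega^{-1/2})\qquad(t\ge0).$$

**Proof.** Put $\epsilon=\omega^{-1/2}$. For $i\ne k$, define

$$\nu_i=N_{ik}/N_{kk}>0,\qquad u_i=\sigma p_i^*(1-m_i^0p_i^*).$$

Choose the sinusoid with

$$\ddot x_k^d=-\Gamma\epsilon\sin\omega t,\qquad\ddot x_i^d=\frac{2\gamma u_i}{\epsilon\nu_i}\sin\omega t\quad(i\ne k).$$

Then $\dot x^d=O(\epsilon)$ and $x^d=O(\epsilon^3)$. By (7),

$$\dot p_i=-a_is_i/\gamma+\sigma p_i(1-m_i^0p_i).\tag{18}$$

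The last term has derivative $-\sigma m_i^0/m_i<0$ at $p_i^*$. Choose $0<c_0<\min_ip_i^*$ so that this derivative is negative on $|p_i-p_i^*|\le c_0$.

Consider initial states with

$$|e|,\ |\dot e|,\ |p_i-p_i^*|<\epsilon^3\quad(i\ne k),\qquad|f_k|<1,\qquad\hat m_k>3\epsilon^{-4}.$$

This set is open. It is nonempty because $a_k(0)=0$ when $\dot e(0)=0$. Work on the maximal interval on which

$$|e|,|\dot e|\le1,\qquad|p_i-p_i^*|\le c_0\ \ (i\ne k),\qquad\hat m_k\ge\epsilon^{-4}e^{\rho t},\qquad|f_k|\le C_0/\epsilon,\tag{19}$$

where $C_0$ is chosen below. We show that, for small $\epsilon$, all these inequalities stay strict.

*The sink.* Differentiating $a_k=\ddot x_k^d+\Gamma\dot e_k$ and using (7) gives

$$|\dot a_k+\Gamma N_{kk}f_k|\le C_1/\epsilon,$$

with $C_1$ independent of $C_0$. Set $C_0=2C_1/(\Gamma N_{kk})$. In

$$\dot f_k=(\hat m_k-m_k)\dot a_k+\dot{\hat m}_ka_k,$$

the last term is $O(\epsilon^{-2})$. When $|f_k|=C_0/\epsilon$, the first term has sign opposite to $f_k$ and modulus at least $C_1\epsilon^{-5}/2$. This boundary is therefore never reached. It follows that $a_k=O(\epsilon^3e^{-\rho t})$, and hence

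$$\dot e_k=\epsilon\sin\omega t+O(\epsilon^3e^{-\rho t}),\qquad e_k=O(\epsilon^3).\tag{20}$$

*The other tracking errors.* With $\hat H=H+\operatorname{diag}(\hat m_i-m_i)\succ0$, equation (7) reads

$$H\ddot e+(K+\Gamma\hat H)\dot e+\Gamma Ke=-\operatorname{diag}(\hat m_i-m_i)\,\ddot x^d.\tag{21}$$

On (19), $\dot s=O(1/\epsilon)$ and $\dot{\hat m}_i=\gamma^{-1}\hat m_i^2s_i\ddot x_i^d+O(1)$ for $i\ne k$. Consequently,

$$g_i=(\hat m_i-m_i)\dot x_i^d-\frac{\hat m_i^2s_i(\dot x_i^d)^2}{2\gamma}$$

satisfies $g_i=O(\epsilon)$ and $\dot g_i=(\hat m_i-m_i)\ddot x_i^d+O(\epsilon)$.

Let a bar denote deletion of the index $k$. From $HN=I$ we have $\bar H\nu=-(H_{ik})_{i\ne k}$. Put $y=\dot{\bar e}-\nu\dot e_k+\bar H^{-1}g$. The rows $i\ne k$ of (21) become

$$\bar H\dot y+R(t)y+\Gamma\bar K\bar e=O(\epsilon),\qquad\dot{\bar e}=y+O(\epsilon).$$

Here $R(t)$ is the principal submatrix of $K+\Gamma\hat H$ with index $k$ deleted. It is bounded and satisfies $R\succeq k_vI$.

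For a small fixed $c_1>0$, the form $U=y^\top\bar Hy+\Gamma\bar e^\top\bar K\bar e+c_1\bar e^\top\bar Hy$ is positive definite and satisfies $\dot U\le-c_2U+O(\epsilon^2)$, with $c_2>0$. Since $U(0)=O(\epsilon^2)$, all of $y,\dot y,e,\dot e,s$ are $O(\epsilon)$. In particular, $\dot{\hat m}_i=O(1)$ for $i\ne k$.

*The other estimates.* For $i\ne k$, we now have $a_is_i=\ddot x_i^ds_i+O(\epsilon^2)$ and

$$s_i=(y_i+\Gamma e_i)+\nu_i\epsilon\sin\omega t-\sum_{j\ne k}(\bar H^{-1})_{ij}(\hat m_j-m_j)\dot x_j^d+O(\epsilon^3).$$

Multiply by $\ddot x_i^d$. The second term gives $2\gamma u_i\sin^2\omega t$. Integrate the first and third terms by parts, using $\ddot x_i^d\dot x_j^d=\frac12\frac d{dt}(\dot x_i^d\dot x_j^d)$ for the third. The result is

$$a_is_i/\gamma=u_i+\dot r_i+O(\epsilon^2),\qquad r_i=O(\epsilon^2).$$

By (18), $p_i+r_i$ solves an $O(\epsilon^2)$ perturbation of $\dot p=\sigma p(1-m_i^0p)-u_i$. This equation contracts toward $p_i^*$ on the chosen interval, so $p_i-p_i^*=O(\epsilon^2)$.

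*Growth.* Equations (10) and (11) now give

$$\dot W_m\ge\gamma\sigma(\Delta_m-1)-O(\epsilon^2)\ge\gamma\rho.$$

The difference $W_m/\gamma-\log\hat m_k$ stays within $O(\epsilon^2)$ of a constant. Hence $\hat m_k(t)\ge\frac23\hat m_k(0)e^{\rho t}>2\epsilon^{-4}e^{\rho t}$. No boundary in (19) is reached, so all the estimates hold for $t\ge0$. ∎

**Remark 4.** Coaxial revolute joints give the same equations while the angular errors are below $\pi$. Take nominal and initial pseudo-inertias of the form $\operatorname{diag}(\nu,\nu,*,*)$, with the joint axis third. This form is preserved, and (7) holds with axial moments of inertia in place of masses and $2\gamma$ in place of $\gamma$.

## 5. Other Leakage Terms

We now ask whether a different leakage removes the threshold. Replace the last term of (5) by

$$-\sigma(L_i^0)^{1/2}\psi(X_i)(L_i^0)^{1/2},\qquad X_i=(L_i^0)^{-1/2}\hat L_i(L_i^0)^{-1/2},\tag{22}$$

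where $\psi$ is smooth on $(0,\infty)$, with $\psi(1)=0$ and $\psi'(1)>0$. These laws are invariant under congruence. The law of [1] has $\psi(\mu)=\mu-1$.

**Theorem 5.** *(a) Suppose that $\psi(\mu)/\mu\to\infty$ as $\mu\to\infty$ and $\psi(\mu)/\mu^2\to-\infty$ as $\mu\to0$. Under Assumption 1, $W$ is uniformly ultimately bounded for every nominal model, with a bound independent of the reference.*

*(b) Suppose that $\psi(\mu)/\mu$ is bounded for $\mu\ge1$. For any masses $m\ne m^0$ there is $n_0$ with the following property. On every boom with $n\ge n_0$ links of true mass $m$ and nominal mass $m^0$, and for all gains, some reference with bounded position, velocity and acceleration makes an estimate diverge exponentially from the nominal initialization.*

**Proof.** (a) Lemma 1 holds with (12) replaced by

$$D=\sum_j\psi(\mu_j)(\mu_j-\ell_j)/\mu_j^2.$$

Each term is bounded below and tends to $+\infty$ at both ends of $(0,\infty)$, uniformly in $\ell_j$. Thus $D\to\infty$ with the divergence, and the proof of Theorem 1(a) applies.

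(b) On the family (8), $X_i=I+(\hat m_i/m^0-1)\Pi_i$ for a rank-one orthogonal projection $\Pi_i$. The term (22) then equals $-\sigma m^0\psi(\hat m_i/m^0)c_ic_i^\top$, so this family is invariant. Equation (9) holds with

$$D_i=m^0\psi(\hat m_i/m^0)(\hat m_i-m)/\hat m_i^2.$$

At $\hat m_i=m^0$, we have $D_i=0$ and $dD_i/dz_i=\psi'(1)>0$. Intervals $Z_i$ as in Step 1 of Theorem 3 therefore exist with all $w_i$ equal to some small $w>0$. On $\hat m_k\ge m$, we have $|D_k|\le\bar D$ for a constant $\bar D$.

Both $w$ and $\bar D$ are independent of $n$ and of the gains. Choose $n_0$ with $(n_0-1)w>\bar D$. The construction in Steps 1–5 then applies with $\bar D$ in place of $1$. It gives exponential growth and bounded $x^d,\dot x^d,\ddot x^d$. ∎

**Remark 5.** Part (a) covers the geodesic leakage $\psi(\mu)=\mu\log\mu$. It also covers $\psi(\mu)=\mu^2-\mu$, for which $P_i=\hat L_i^{-1}$ obeys

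$$\dot P_i=-\mathscr L_i/\gamma-\sigma\big(P_i-(L_i^0)^{-1}\big).$$

This is ordinary $\sigma$-modification in the dual coordinates of mirror descent [6], and we claim no novelty for its form. Part (b) shows that faster-than-linear growth is needed in any repair of the form (22).

## 6. Results

The theorems give explicit tolerances. For $r>1$ and $\lambda\ge1$, the equation $(r-1)\delta(\lambda)=1$ has the solution $\lambda=(\sqrt r+1)/(\sqrt r-1)$. Theorems 1–3 therefore imply the following.

**Corollary 1.** *Under Assumption 1, every $n$-link manipulator has ultimately bounded $W$ if all $\lambda_j\in[1/\lambda,\lambda]$ and*

$$\lambda<\frac{2\sqrt n+1}{2\sqrt n-1}.$$

*A boom whose mass ratios all equal $\lambda\ge1$ or $1/\lambda$ has bounded estimates for all references of bounded acceleration if and only if*

$$\lambda\le\frac{\sqrt n+1}{\sqrt n-1}.$$

| Links $n$ | Guaranteed ratio, any manipulator under Assumption 1 | Exact critical ratio, boom |
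|---|---|---|
| 2 | 2.094 | 5.828 |
| 4 | 1.667 | 3.000 |
| 7 | 1.466 | 2.215 |
| 25 | 1.222 | 1.500 |
| 100 | 1.105 | 1.222 |

The worst-case relative tolerance thus lies asymptotically between $1/\sqrt n$ and $2/\sqrt n$. Although the controller is designed link by link, the accuracy it needs from each link model increases with the number of links.

The simulations in [1] use four links with density errors of $\pm10\%$. Their index is at most $15\,\delta(0.9)=1/24$, far below the threshold.

An unmodeled payload can cross the threshold with only two links. Take $(m_1,m_2)=(1,6)$ and $(m_1^0,m_2^0)=(1.1,1)$, so that $\Delta_m=25/24$. For any gains, a vibration of arbitrarily small displacement and velocity makes $\hat m_1$ diverge at any rate below $\sigma/24$. The estimate that diverges belongs to the link whose model was nearly correct.

## 7. Conclusion

Linear leakage changes the natural adaptation law from one that is bounded for every nominal error into one with a finite mismatch threshold. Under the stated hypotheses, boundedness holds for $\Delta<1$, and telescopic booms show that this constant is optimal. On booms, the exact criterion and the optimal growth rates were determined. Within the class (22), linear growth cannot give a tolerance independent of the number of links, while leakage in the inverse pseudo-inertia removes the threshold.

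The exact threshold of a given spatial arm remains open, as does the factor of two in the large-$n$ tolerance. It is also open whether the velocity error, in addition to the estimates and forces, can diverge under a reference of bounded acceleration.
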